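\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the logarithmic limit to the speed-up of multiproposal Markov chain Monte Carlo: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Markov chains that choose their next state among $K$ random walk proposals. For Gaussian proposals and a $d$-dimensional log-concave target with condition number $\kappa$, Pozza and Zanella showed that the spectral gap is at most of order $\kappa(\log K+\log d)^2/d$, however the chain is tuned. First, we give a short proof of the stronger bound $4\kappa\log(K+1)/d$. It consists of evaluating the target density at the midpoint of a jump and applying Jensen's inequality. No Peskun ordering or optimisation over the step-size is involved, and neither reversibility nor Gaussian increments are required. Secondly, we derive their bounds for a fixed step-size directly from the definition of the gap. Together these give a self-contained proof of their whole theorem, with smaller constants.
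\end{abstract}

\section{Introduction}

Multiproposal Markov chain Monte Carlo (MP-MCMC) algorithms \citep{liu2000,tjelmeland2004,calderhead2014} draw $K$ candidates per iteration and move to at most one of them. The candidates can be evaluated on separate processors, so the value of these methods depends on how much faster the chain becomes as $K$ grows.

The main result of \citet[Thm.3]{pozza2024} shows that the gain is small for log-concave targets and Gaussian random walk proposals, whatever the selection rule. It bounds the spectral gap for each step-size, and deduces a bound uniform in the step-size which is poly-logarithmic in $K$. The proof compares the chain with a single proposal Metropolis-Hastings (MH) kernel, treats large and small step-sizes separately, and then locates the point where the two estimates cross. Later work has studied convergence guarantees for Multiple-try Metropolis \citep{caprio2025} and the limit of infinitely many proposals \citep{glattholtz2026}, and \citet{pozza2026} apply the original arguments to a zeroth-order Langevin scheme. We know of no other proof of the theorem.

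In this paper we prove it by bounding the jump that the chain actually makes, without looking at the size of the proposed ones. A few lines show that the expected squared jump distance is at most logarithmic in $K$, for any increment distribution (Theorem \ref{thm:jump}). The uniform bound on the gap follows by taking the coordinates as test functions, and two short computations give the bounds for a fixed step-size (Theorem \ref{thm:gap}). These contain the theorem of Pozza and Zanella in full (Corollary \ref{cor:PZ}), and remove both the square and the term $\log d$ from it. They also give a logarithmic bound of the kind suggested by their simulations (Section \ref{sec:logistic}). The proofs, which use only calculus and Jensen's inequality, are in the Appendix.

\section{Multiproposal kernels at stationarity}\label{sec:kernels}

Let $\pi$ be a probability measure on $\R^d$, and let $Q$ be a Markov kernel from $\R^d$ to $(\R^d)^K$ with marginals $Q_1,\dots,Q_K$. From the state $x$, an MP-MCMC algorithm draws $(Y_1,\dots,Y_K)\sim Q(x,\cdot)$. It moves to $Y_i$ with probability $h_i(x,Y_1,\dots,Y_K)$ and otherwise stays at $x$. The $h_i$ are arbitrary non-negative measurable functions with sum at most one. We write $P^{(K)}$ for the resulting kernel and assume throughout that it leaves $\pi$ invariant. This includes the $\pi$-reversible kernels considered by \citet{pozza2024}.

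Let $X\sim\pi$, let $X'$ be the state after one iteration, and put
\[
Z=X'-X,\qquad Z_0=0,\qquad Z_i=Y_i-X\quad (i=1,\dots,K).
\]
The selection rule enters our arguments only through the two properties
\begin{equation}\label{eq:structure}
X'\sim\pi,\qquad Z\in\{Z_0,Z_1,\dots,Z_K\}.
\end{equation}
The expected squared jump distance (ESJD) is $E\|Z\|^2$, and the spectral gap is
\begin{equation}\label{eq:gapdef}
\Gap(P^{(K)})=\inf_f\frac{E[\{f(X')-f(X)\}^2]}{2\,\Var\{f(X)\}},
\end{equation}
where the infimum is over all $f$ with $0<\Var\{f(X)\}<\infty$. For non-reversible kernels we take \eqref{eq:gapdef} as the definition.

\section{Upper bounds on the jump distance and on the spectral gap}

\subsection{A general bound on the expected squared jump distance}

Our setting is a strongly log-concave target explored by random walk proposals.

\begin{assumption}\label{ass:target}
The target has Lebesgue density $\pi(x)=\exp(-U(x))$ on $\R^d$, where $U$ is twice continuously differentiable and $m\I_d\preceq\nabla^2U(x)\preceq L\I_d$ for all $x$, with $0<m\le L<\infty$.
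\end{assumption}

\begin{assumption}\label{ass:rw}
For each $i$, the law of $Y_i-x$ under $Y_i\sim Q_i(x,\cdot)$ does not depend on $x$.
\end{assumption}

Under Assumption \ref{ass:rw} each $Z_i$, taken on its own, is independent of $X$. The increments may have different laws, and need not be symmetric or have any moments. Their dependence on one another is arbitrary and may vary with $x$. Antithetic proposals \citep{craiu2007} and the simplicial sampler \citep{holbrook2023} are therefore covered.

\begin{theorem}\label{thm:jump}
If Assumptions \ref{ass:target} and \ref{ass:rw} hold, then for all $d,K\geq1$
\begin{equation}\label{eq:jump}
E\|X'-X\|^2\le\frac{8\log(K+1)}{m}.
\end{equation}
\end{theorem}

The reason is as follows. The two ends of a jump have the same mean potential, so by strong convexity its midpoint lies lower by at least $(m/8)E\|Z\|^2$ on average. But the midpoint is one of the $K+1$ points $X+Z_i/2$, each obtained by shifting $X$ independently of its position. Choosing among $K+1$ such shifts cannot lower the mean potential by more than $\log(K+1)$.

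\begin{remark}[Related results]
For $K=1$ and a standard Gaussian target, \citet[proof of Prop.3.1]{kamatani2014} bounds the ESJD uniformly over symmetric increment distributions, and deduces that some coordinate moves slowly. This is the closest precedent for our strategy. \citet{fill2026} bound the moments of the jump of random walk MH in terms of moments of the target, for general increment densities. Both use the explicit MH acceptance probability, which has no counterpart for a general selection rule. Applying strong convexity at the midpoint of two points is a familiar device in concentration of measure and optimal transport \citep{maurey1991,mccann1997,bobkov2000}. Bounding a selected variable through a sum of exponential moments is also classical \citep[Sec.2.5]{boucheron2013}. \citet{pozza2024} apply it to the squared increments, whereas Theorem \ref{thm:jump} applies it to the drop in potential at the midpoint.
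\end{remark}

\subsection{Spectral gap bounds for random walk multiproposal schemes}

Under Assumption \ref{ass:target} the variances of the $d$ coordinates sum to at least $d/L$, while the bound \eqref{eq:jump} does not grow with $d$. Comparing the two gives the first part of the next result.

\begin{theorem}\label{thm:gap}
If Assumptions \ref{ass:target} and \ref{ass:rw} hold, then for all $d,K\geq1$
\begin{equation}\label{eq:uniform}
\Gap(P^{(K)})\le 4\,\frac{L}{m}\,\frac{\log(K+1)}{d}.
\end{equation}
If moreover $Q_i(x,\cdot)=N(x,\sigma^2\I_d)$ for all $x$ and $i$, with $\sigma>0$, then
\begin{equation}\label{eq:fixed}
\Gap(P^{(K)})\le\min\left\{\frac{K}{(1+m\sigma^2)^{d/2}},\ \sigma^2L\left(\log2+\frac{2\log K}{d}\right)\right\}.
\end{equation}
\end{theorem}

The original theorem follows by comparing right-hand sides.

\begin{corollary}[{\citealp[Thm.3]{pozza2024}}]\label{cor:PZ}
Let Assumption \ref{ass:target} hold, and let $Q_i(x,\cdot)=N(x,\sigma^2\I_d)$ for all $x$ and $i$. Then
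\begin{equation}\label{eq:PZ1}
\Gap(P^{(K)})\le2\min\left\{\frac{K}{(1+m\sigma^2)^{d/2}},\ \sigma^2L\left(\frac12+\log K\right)\right\},
\end{equation}
and, whenever $d,K>2$,
\begin{equation}\label{eq:PZ2}
\sup_{\sigma>0}\Gap(P^{(K)})\le4\exp(1.04)\,\frac{L}{m}\,\frac{(\log K+\log d)^2}{d}.
\end{equation}
\end{corollary}

To interpret \eqref{eq:uniform}, recall that under Assumption \ref{ass:target} Gaussian random walk MH with $\sigma^2=1/(Ld)$ has gap at least $Cm/(Ld)$, for a universal $C>0$ \citep[Thm.1]{andrieu2024}. For a fixed condition number $\kappa=L/m$, the speed-up from $K$ random walk proposals is thus at most a constant times $\log(K+1)$. This holds uniformly in $d$, with no relation required between $K$ and $d$. We do not claim a matching lower bound for $K>1$.

\begin{remark}[Comparison with the original proof]
We keep three ideas from \citet{pozza2024}: bounding the selected proposal by a sum over all proposals, using linear test functions, and, for \eqref{eq:fixed}, using Gaussian exponential moments. Examining the chain near the mode goes back to the single proposal analysis of \citet{andrieu2024}. The following steps of the original proof are no longer needed.
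\begin{enumerate}
\item[(i)] The optimisation leading from \eqref{eq:PZ1} to \eqref{eq:PZ2}, with its lemma on crossing functions, trial step-size, case distinction and numerical estimates.\footnote{One of these estimates in the arXiv version, namely $2\{\log K+\log(d/2)\}/d\le1.04$ when $\log K<d$ and $d>2$, fails for $d=3$ and $K=4$. Corollary \ref{cor:PZ} shows that the theorem is correct as stated.} The two displays that prove Theorem \ref{thm:jump} replace it, and \eqref{eq:uniform} does not rely on \eqref{eq:fixed}.
\item[(ii)] The Peskun comparison with an auxiliary MH kernel, and the lemma bounding the gap by the essential infimum of the probability of moving. One union bound on the probability of entering a ball replaces both. The Peskun ordering remains of independent interest on general state spaces.
\item[(iii)] The appeals to an acceptance rate estimate of \citet{andrieu2024} and to a variance inequality from \citet{saumard2014}. What we need in their place is proved in one display each.
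\end{enumerate}
\end{remark}

\begin{remark}[The state space]
\citet{pozza2024} denote the state space by $\mathbb{X}\subseteq\R^d$. As it is the domain of a convex function and carries the Gaussian laws $Q_i(x,\cdot)$, it equals $\R^d$. The theorem does not extend to truncated targets with outside proposals rejected. Indeed, let $\pi$ be $N(0,1)$ restricted to $(-\sigma,\sigma)$, with $\sigma\le1$. The MH kernel with proposal $N(x,\sigma^2)$ satisfies $P(x,\cdot)\ge0.06\,\pi(\cdot)$ on that interval, so its gap is at least $0.06$, while the right-hand side of \eqref{eq:PZ1} tends to zero with $\sigma$.
\end{remark}

\section{An illustration on high-dimensional logistic regression}\label{sec:logistic}

\citet[Sec.4]{pozza2024} simulate five random walk MP-MCMC schemes on a logistic regression posterior with $d=50$ and prior $N(0,(25/d)\I_d)$. They find that the ESJD grows like $\log K$, and remark that the square in \eqref{eq:PZ2} may be conservative. The negative log-likelihood is convex with bounded Hessian, so Assumption \ref{ass:target} holds with $m=2$. Theorem \ref{thm:jump} then bounds the ESJD per coordinate by
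\[
d^{-1}E\|X'-X\|^2\le0.08\log(K+1)
\]
for all five schemes, every step-size and every data set. The Langevin proposals that they also simulate do not satisfy Assumption \ref{ass:rw}, and are covered neither by their Theorem 3 nor by our results.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Proofs}

After a translation, $U$ attains its minimum at the origin. Assumption \ref{ass:target} then gives
\begin{equation}\label{eq:tails}
\pi(x)\le\pi(0)\exp(-m\|x\|^2/2).
\end{equation}
Also, $U$ grows at most quadratically and $\nabla U$ at most linearly. Since $X$ and $X'$ both have law $\pi$, the expectations below are finite and the integration by parts has no boundary term.

\subsection{Proof of Theorem \ref{thm:jump}}

\begin{proof}
For every fixed $z$ we have $E\{\pi(X+z/2)/\pi(X)\}=\int\pi(x+z/2)\,dx=1$. The same holds with $Z_i$ in place of $z$, because $Z_i$ is independent of $X$. By \eqref{eq:structure}, the midpoint $M=(X+X')/2$ is one of the points $X+Z_i/2$, so
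\[
E\big\{e^{U(X)-U(M)}\big\}\le\sum_{i=0}^K E\left\{\frac{\pi(X+Z_i/2)}{\pi(X)}\right\}=K+1.
\]
Using in turn the $m$-strong convexity of $U$, the equality in law of $X$ and $X'$, and Jensen's inequality, we obtain
\[
\frac m8E\|Z\|^2\le E\left\{\frac{U(X)+U(X')}{2}-U(M)\right\}=E\{U(X)-U(M)\}\le\log(K+1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

\begin{proof}
Let $\mu=E(X)$. Integration by parts, $E(X-\mu)=0$ and the $L$-Lipschitz continuity of $\nabla U$ give
\[
d=E\{(X-\mu)^\top\nabla U(X)\}=E[(X-\mu)^\top\{\nabla U(X)-\nabla U(\mu)\}]\le L\,E\|X-\mu\|^2.
\]
Taking each coordinate as $f$ in \eqref{eq:gapdef} and summing gives $2\,\Gap(P^{(K)})\,E\|X-\mu\|^2\le E\|Z\|^2$. Hence
\begin{equation}\label{eq:gapjump}
\Gap(P^{(K)})\le\frac{L}{2d}\,E\|Z\|^2,
\end{equation}
and Theorem \ref{thm:jump} yields \eqref{eq:uniform}.

Now let $Z_i\sim N(0,\sigma^2\I_d)$ for $i\ge1$, so that $E\exp(t\|Z_i\|^2)=(1-2t\sigma^2)^{-d/2}$ for $t<1/(2\sigma^2)$. Since $\|Z\|\le\max_{i\geq1}\|Z_i\|$, Jensen's inequality gives
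\[
\frac{E\|Z\|^2}{4\sigma^2}\le\log\sum_{i=1}^KE\exp\left(\frac{\|Z_i\|^2}{4\sigma^2}\right)=\log K+\frac d2\log2.
\]
Substituting into \eqref{eq:gapjump} gives the second bound in \eqref{eq:fixed}.

For the first bound, each $Y_i=X+Z_i$ has density $p(y)=E\{\pi(y-Z_1)\}$, which is continuous because $\pi$ is bounded and continuous. Take $f$ in \eqref{eq:gapdef} to be the indicator of a ball $B$ centred at the origin. As $X$ and $X'$ have the same law, leaving $B$ and entering $B$ are equally likely, and entering requires some $Y_i\in B$. Thus
\[
\Gap(P^{(K)})\,\pi(B)\{1-\pi(B)\}\le\Pr(X\notin B,\ X'\in B)\le K\int_Bp(y)\,dy.
\]
Divide by $\pi(B)$ and let the radius tend to zero. With \eqref{eq:tails}, this gives
\[
\Gap(P^{(K)})\le K\,\frac{p(0)}{\pi(0)}\le K\,E\exp(-m\|Z_1\|^2/2)=\frac{K}{(1+m\sigma^2)^{d/2}}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:PZ}}

\begin{proof}
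Gaussian random walk proposals satisfy Assumption \ref{ass:rw} for every $\sigma$. Since $\log2+2\log(K)/d\le1+2\log K$, \eqref{eq:fixed} implies \eqref{eq:PZ1}. For $d,K>2$ we have $\log(K+1)\le\log(Kd)\le\{\log(Kd)\}^2$, so \eqref{eq:uniform} implies \eqref{eq:PZ2}.
\end{proof}

\end{document}
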